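\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\solver}[1]{\texttt{#1}}
\newcommand{\U}{\mathbf U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}

\title{\bfseries Constraint Coordinates: A Convexity Proof of\\ Convergence and Sensitivity Alignment for lapanda}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The differentiable solver \solver{lapanda} solves a nonconvex constrained problem by the augmented Lagrangian method and then differentiates the last subproblem. It rests on two theorems: the subproblems are locally well posed and their solutions converge, and their sensitivities approximate the exact one. The existing proofs perturb a primal-dual saddle-point system. We obtain both theorems, under the original hypotheses, from one change of variables. When the constraints serve as coordinates, the subproblem objective is strictly monotone in the sign-constrained variables and strongly convex in the free ones, on a neighborhood that depends on neither the multiplier nor the penalty. Active-set identification, uniqueness and quadratic growth follow at once. Comparison with a single point gives the convergence estimate, and differentiating the stationarity equation gives the sensitivity estimate.
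\end{abstract}

\section{Introduction}

An optimization layer must return a solution and its derivative with respect to the parameters. The solver \solver{lapanda} of \citet{chen2026a} obtains both from the augmented Lagrangian method (ALM). Their Theorem~1 justifies the forward pass, and their Theorem~2, which depends on it, justifies the backward pass.

The difficulty in these theorems is that the constants must be uniform as the penalty $\rho$ grows. Consider minimizing $u_1^2$ subject to $u_2-u_1^2=0$. Even with the exact multiplier, which is zero, the augmented Lagrangian
\[
u_1^2+\tfrac\rho2(u_2-u_1^2)^2
\]
has negative curvature at $(0,u_2)$ once $u_2>1/\rho$. No fixed neighborhood of the solution is a region of convexity for all large $\rho$. In the coordinates $v=u_1$ and $s=u_2-u_1^2$, however, the function is $v^2+\frac\rho2s^2$. We show that the general case behaves in the same way. Our contributions are the following.

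\begin{itemize}
\item \textbf{A Normal Form.} We write every subproblem as a fixed smooth function, a linear term and a quadratic with constant Hessian. Only the quadratic depends on the multiplier and the penalty.
\item \textbf{The Forward Pass by Convexity.} Well-posedness and convergence reduce to minimizing a strongly convex function on a ball.
\item \textbf{The Backward Pass from the Same Bound.} Strong convexity bounds the derivative of the minimizer, which forces the derivative of the constraint residual to be $O(1/\rho)$. This yields sensitivity alignment.
\end{itemize}

\section{Related Work}

Multiplier estimates of order $\|\lambda-\lambda^\star\|/\rho$ are classical \citep{bertsekas1976}, as is the view of the multiplier as a shift of the penalty \citep{powell1969}. The proof of \citet{chen2026a} adapts \citet[Proposition~4.2.3]{bertsekas1999}. It treats the updated multiplier as an unknown and applies the implicit function theorem to a family of Karush--Kuhn--Tucker (KKT) systems. The revised version \citep{chen2026b} has the shortest proof of the two theorems that we know, and applies that theorem only at $1/\rho=0$. It still uses the nonsingularity of a saddle-point matrix, a lemma on penalized Hessians \citep[Theorem~17.5]{nocedal2006} and a Neumann series. This route also gives uniqueness only among nearby \emph{primal-dual} points with a prescribed active set, so excluding other solutions from a fixed \emph{primal} ball takes a further argument. Convergence of ALM under weaker hypotheses has been proved by variational analysis \citep{fernandez2012,hang2023} and by local convex duality \citep{rockafellar2023}.

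Estimating sensitivities from penalty subproblems goes back to \citet{fiacco1976}, and the use of augmented Lagrangians for this purpose to \citet{buys1977} and \citet{armacost1977}. A recent penalty approach to quadratic programming layers is due to \citet{linghu2026}.

Taking active constraints as coordinates is also an old idea. It underlies the Morse theory of \citet{jongen2000}, and \citet{mascarenhas2018} advocates it for simplifying proofs about optimality conditions. Our contribution is to apply it to the whole family of ALM subproblems at once. Table~\ref{tab:comparison} shows what this replaces.

\begin{table}[h]
\centering
\caption{Ingredients of the shortest earlier proof and of the present one.}
\label{tab:comparison}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Step & \citet{chen2026b} & This paper\\
\midrule
Setup & Nonsingular KKT matrix of the slack problem & Constraints as coordinates\\
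Existence and rate & Implicit primal-dual branch in $(\lambda,1/\rho)$, rescaled & Comparison with one point\\
Active set & Persistence along the branch & Sign of a partial derivative\\
Curvature & Penalized-Hessian lemma and continuity & Completing a square\\
Uniqueness & Of the primal-dual branch & In a primal ball, by convexity\\
Sensitivity & Neumann series for saddle-point matrices & The same convexity bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

We keep the notation of \citet{chen2026a}. The layer solves
\begin{equation}
\min_{u\in\U}\ \ell(u,\theta)\quad\text{s.t.}\quad
G(u,\theta):=\begin{bmatrix}c(u,\theta)\\ h(u,\theta)\end{bmatrix}
\in\cD:=\{0\}^{n_c}\times\mathbb R_-^{n_h}.
\tag{P}\label{eq:P}
\end{equation}
Fix a parameter $\theta^\star$ and a local solution $u^\star$. An omitted parameter equals $\theta^\star$. Let $\cA$ index the components of $G$ that vanish at $u^\star$, let $\cI$ index the others, and put $a:=G_\cA$. The following is Assumption~1 of \citet{chen2026a}, written out.

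\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[A1.] The set $\U$ is closed, and $\ell$ and $G$ have locally Lipschitz first derivatives.
\item[A2.] Near $(u^\star,\theta^\star)$, $\ell$ and $G$ are $C^{2,1}$, that is, they have Lipschitz second derivatives. Near $u^\star$, $\U=\{u:\phi(u)\in\cK\}$, where $\phi$ is $C^{2,1}$, $\phi(u^\star)=0$, and $\cK$ is a product of copies of $\{0\}$ and $\mathbb R_-$. Three conditions hold at $u^\star$.

\emph{Linear independence (LICQ).} The rows of $A:=\nabla_ua$ and $C:=\nabla\phi$ are jointly independent. Hence there is a unique multiplier $\nu^\star=(\eta^\star,\mu^\star)$ for which
$L:=\ell+\eta^{\star\top}a+\mu^{\star\top}\phi$ satisfies $\nabla_uL(u^\star)=0$.

\emph{Strict complementarity.} $\nu_i^\star>0$ for $i\in\cJ$, the index set of the inequalities among $(a,\phi)$.

\emph{Second-order sufficiency (SOSC).} $Z^\top\nabla^2_{uu}L(u^\star)Z\succ0$, where the columns of $Z$ form an orthonormal basis of the critical cone $\ker A\cap\ker C$.
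\end{itemize}
\end{assumption}

\paragraph{The ALM subproblems.}
With a slack $z\in\cD$, the constraint becomes $G-z=0$. At the solution, the slack is $z^\star=G(u^\star)$ and the multiplier is $\lambda^\star=(\eta^\star,0)$, in the blocks $(\cA,\cI)$. Iteration $r$ computes a local solution $(u_{r+1},z_{r+1})$ of
\begin{equation}
\min_{u\in\U,\ z\in\cD}\ \mathcal L_{\rho_r}(u,z,\lambda_r;\theta):=
\ell(u,\theta)+\lambda_r^\top\big(G(u,\theta)-z\big)+\frac{\rho_r}2\|G(u,\theta)-z\|^2,
\tag{P-sub}\label{eq:sub}
\end{equation}
sets $\lambda_{r+1}=\lambda_r+\rho_r(G(u_{r+1})-z_{r+1})$, and chooses $\rho_{r+1}\ge\rho_r$. For fixed $u$, the best slack is the projection $z(u)=\Pi_\cD(G(u)+\lambda_r/\rho_r)$. Substituting it, as in \citet{pas2022}, and dropping a constant leaves
\begin{equation}
\min_{u\in\U}\ \psi(u):=\ell(u)+\frac{\rho_r}2\operatorname{dist}^2\big(G(u)+\lambda_r/\rho_r,\cD\big).
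\label{eq:reduced}
\end{equation}
The gradient $\nabla\psi(u)=\nabla_u\mathcal L_{\rho_r}(u,z(u),\lambda_r)$ is locally Lipschitz by A1. Problem~\eqref{eq:reduced} is passed to the inner solver \solver{PANDA} \citep{chen2026panda}, which we recall in Appendix~\ref{app:panda}.

\section{lapanda in Constraint Coordinates}

Section~\ref{sec:forward} derives the normal form and states the forward theorem. Section~\ref{sec:backward} writes the sensitivity problems in the same coordinates and states the backward theorem. The subscripts $s,v,w,b,\theta$ on a function denote partial derivatives, and any block of variables may be empty.

\subsection{Forward Pass: A Normal Form for the Augmented Lagrangian}
\label{sec:forward}

\paragraph{Coordinates.}
By LICQ, the map $\Xi_\theta(u):=\big(a(u,\theta),\phi(u),Z^\top(u-u^\star)\big)$ has an invertible Jacobian at $(u^\star,\theta^\star)$. It therefore has a local inverse, which is $C^{2,1}$ jointly with $\theta$. We describe a pair $(u,z)$ by
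\[
s:=G(u,\theta)-z,\qquad v:=Z^\top(u-u^\star),\qquad b=(b_\cA,b_\U):=\big(z_\cA,\phi(u)\big),
\]
and write $w=(s,v)$ and $x=(w,b)$. These are local $C^{2,1}$ coordinates, since we recover
\begin{equation}
u=q(x,\theta):=\Xi_\theta^{-1}(s_\cA+b_\cA,\,b_\U,\,v),\qquad z=G(u,\theta)-s.
\label{eq:chart}
\end{equation}
At $\theta^\star$, the origin corresponds to $(u^\star,z^\star)$. Nearby $z_\cI<0$, so the constraint $(u,z)\in\U\times\cD$ says that $b_i\le0$ for $i\in\cJ$ and $b_i=0$ otherwise.

\paragraph{Normal form.}
Put $f(x,\theta):=L(q(x,\theta),\theta)$. The Jacobian of $\Xi$ at $u^\star$ maps $Z$ to $(0,0,I)$, so $q_v(0)=Z$. Since $\nabla_uL(u^\star)=0$, the chain rule gives
\begin{equation}
\nabla_xf(0)=0,\qquad f_{vv}(0)=Z^\top\nabla^2_{uu}L(u^\star)Z\succ0.
\label{eq:origin}
\end{equation}
From $a=s_\cA+b_\cA$ we get $\ell=f-\lambda^{\star\top}s-\nu^{\star\top}b$. Hence, up to an additive constant, the objective of \eqref{eq:sub} is exactly
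\begin{equation}
\boxed{\ F(x,\theta):=f(x,\theta)-\nu^{\star\top}b+\frac{\rho_r}2\|s-t\|^2,
\qquad t:=\frac{\lambda^\star-\lambda_r}{\rho_r}.\ }
\label{eq:normal}
\end{equation}
Strict complementarity now controls $b$, SOSC controls $v$, and the penalty controls $s$. This gives Theorem~1 of \citet{chen2026a}.

\begin{theorem}[Local well-posedness and convergence]\label{thm:forward}
Under Assumption~\ref{ass}, there are $\bar\rho,\delta,\epsilon,M>0$ with the following properties whenever $\rho_r\ge\bar\rho$ and $\|\lambda_r-\lambda^\star\|\le\delta\rho_r$.
\begin{itemize}
\item[(i)] Exactly one local solution $(u_{r+1},z_{r+1})$ of \eqref{eq:sub} lies in the open $\epsilon$-ball around $(u^\star,z^\star)$. It is the only KKT point in that ball, and it satisfies LICQ, SOSC and strict complementarity.
\item[(ii)] Both $\|(u_{r+1},z_{r+1})-(u^\star,z^\star)\|$ and $\|\lambda_{r+1}-\lambda^\star\|$ are at most $M\|\lambda_r-\lambda^\star\|/\rho_r$.
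\item[(iii)] Problem~\eqref{eq:reduced} meets the regularity conditions of \solver{PANDA} at $u_{r+1}$. Namely, $\psi$ is $C^2$ in $(u,\theta)$ nearby; $u_{r+1}$ is a strong local minimizer; the indicator $\delta_\U$ is prox-regular, and partly smooth relative to $\{\phi=0\}$; and $-\nabla\psi(u_{r+1})$ is in the relative interior of the normal cone $N_\U(u_{r+1})$. The \solver{PANDA} iteration is locally well defined and locally convergent to $u_{r+1}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:forward}, and Appendix~\ref{app:panda} for the last sentence.
\end{proof}

If $\bar\rho$ is enlarged to at least $2M$, each iteration at least halves the multiplier error. The hypotheses then persist and the outer iterates converge.

\subsection{Backward Pass: Sensitivity Alignment in the Normal Form}
\label{sec:backward}

Put $\eta_r:=(\lambda_r)_\cA$. The two sensitivities are the $\theta$-derivatives of solutions of the active-set conditions
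\begin{equation}
\nabla_u\big(\ell+\eta^\top a+\mu^\top\phi\big)=0,\qquad a=\omega(\eta-\eta_r),\qquad\phi=0,
\label{eq:kkt}
\end{equation}
with $\eta_r$ and $\omega$ frozen. The choice $\omega=0$ describes \eqref{eq:P}. Its solution at $\theta^\star$ is $(u^\star,\eta^\star,\mu^\star)$, and it defines $D_\theta u^\star$. The choice $\omega=1/\rho_r$ describes the subproblem. Its solution is written $(u_{r+1},\bar\eta_{r+1},\mu_{r+1})$, and it defines $D_\theta u_{r+1}$.

To pass to coordinates, set $z_\cA=0$, so that $b=0$ and $a=s_\cA$. The first condition in \eqref{eq:kkt} becomes $f_v=0$ and $(\eta,\mu)=\nu^\star-f_b$. By \eqref{eq:chart}, $f_{s_\cA}=f_{b_\cA}$, while $s_\cI$ affects neither $u$ nor $f$ and may be chosen freely. The two systems are therefore
\begin{equation}
\text{\eqref{eq:P}:}\quad f_v=0,\ \ s=0;
\qquad\qquad
\text{\eqref{eq:sub}:}\quad f_v=0,\ \ f_s+\rho_r(s-t)=0.
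\label{eq:two}
\end{equation}
They differ only in the equation for $s$. Showing that $D_\theta s=O(1/\rho_r)$ in the second system gives Theorem~2 of \citet{chen2026a}.

\begin{theorem}[Sensitivity alignment]\label{thm:backward}
In the setting of Theorem~\ref{thm:forward}, let
$\epsilon_{r+1}:=\|u_{r+1}-u^\star\|+\|\bar\eta_{r+1}-\eta^\star\|+\|\mu_{r+1}-\mu^\star\|$.
Both sensitivities exist and, with constants independent of $\lambda_r$ and $\rho_r$,
\[
D_\theta u_{r+1}=D_\theta u^\star+O(\rho_r^{-1})+O(\epsilon_{r+1}),
\qquad
\epsilon_{r+1}=O(\|u_{r+1}-u^\star\|).
\]
Thus $\epsilon_{r+1}\to0$ when $u_{r+1}\to u^\star$, and $D_\theta u_{r+1}\to D_\theta u^\star$ when also $\rho_r\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:backward}.
\end{proof}

\section{Conclusion}

In constraint coordinates, the subproblems of \solver{lapanda} share one neighborhood, one monotonicity bound and one convexity bound. The guarantees for both passes follow from these bounds.

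\textbf{Limitations and future work.}
The theorems are those of \citet{chen2026a}, and our contribution is the proof. As in their statements, the subproblems are solved exactly. The coordinates are a tool of the analysis and are never computed. They require LICQ, and the monotonicity bound requires strict complementarity, so degenerate problems need other methods.

\begin{thebibliography}{99}\small

\bibitem[Armacost and Fiacco(1977)]{armacost1977}
R.~L. Armacost and A.~V. Fiacco. Exact sensitivity analysis using augmented Lagrangians. Report T-349, The George Washington University, 1977.

\bibitem[Bertsekas(1976)]{bertsekas1976}
D.~P. Bertsekas. On penalty and multiplier methods for constrained minimization. \emph{SIAM J. Control Optim.}, 14(2), 1976.

\bibitem[Bertsekas(1999)]{bertsekas1999}
D.~P. Bertsekas. \emph{Nonlinear Programming}. Athena Scientific, 2nd edition, 1999.

\bibitem[Buys and Gonin(1977)]{buys1977}
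J.~D. Buys and R.~Gonin. The use of augmented Lagrangian functions for sensitivity analysis in nonlinear programming. \emph{Math. Program.}, 12, 1977.

\bibitem[Chen et~al.(2026a)]{chen2026a}
Y.~Chen, Z.~Nie, K.~Lin, J.~Drgo\v{n}a, and L.~Wu. lapanda: A matrix-free differentiable solver for nonconvex constrained optimization layers. arXiv:2609.33630, September 2026.

\bibitem[Chen et~al.(2026b)]{chen2026b}
Y.~Chen, Z.~Nie, K.~Lin, J.~Drgo\v{n}a, X.~Gong, H.~Chen, and L.~Wu. lapanda: A matrix-free framework for differentiable nonconvex optimization with general constraints in robot learning and control. Revised version of arXiv:2609.33630.

\bibitem[Chen et~al.(2026c)]{chen2026panda}
Y.~Chen, Z.~Nie, X.~Gong, Y.~Hu, and H.~Chen. PANDA: A matrix-free differentiable NMPC solver via proximal averaged quasi-Newton with adaptive linesearch algorithm. arXiv:2608.16280, 2026.

\bibitem[De~Marchi and Themelis(2021)]{demarchi2021}
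A.~De~Marchi and A.~Themelis. Proximal gradient algorithms under local Lipschitz gradient continuity: A convergence and robustness analysis of PANOC. arXiv:2112.13000, 2021.

\bibitem[Fern\'andez and Solodov(2012)]{fernandez2012}
D.~Fern\'andez and M.~V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. \emph{SIAM J. Optim.}, 22(2), 2012.

\bibitem[Fiacco(1976)]{fiacco1976}
A.~V. Fiacco. Sensitivity analysis for nonlinear programming using penalty methods. \emph{Math. Program.}, 10, 1976.

\bibitem[Hang and Sarabi(2023)]{hang2023}
N.~T.~V. Hang and E.~Sarabi. Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627, 2023.

\bibitem[Jongen et~al.(2000)]{jongen2000}
H.~Th. Jongen, P.~Jonker, and F.~Twilt. \emph{Nonlinear Optimization in Finite Dimensions}. Kluwer, 2000.

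\bibitem[Lewis(2002)]{lewis2002}
A.~S. Lewis. Active sets, nonsmoothness, and sensitivity. \emph{SIAM J. Optim.}, 13(3), 2002.

\bibitem[Linghu et~al.(2026)]{linghu2026}
Y.~Linghu, Z.~Liu, and Q.~Deng. A penalty approach for differentiation through black-box quadratic programming solvers. arXiv:2602.14154, 2026.

\bibitem[Mascarenhas(2018)]{mascarenhas2018}
W.~F. Mascarenhas. A simple canonical form for nonlinear programming problems and its use. arXiv:1803.11304, 2018.

\bibitem[Nocedal and Wright(2006)]{nocedal2006}
J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, 2nd edition, 2006.

\bibitem[Pas et~al.(2022)]{pas2022}
P.~Pas, M.~Schuurmans, and P.~Patrinos. Alpaqa: A matrix-free solver for nonlinear MPC and large-scale nonconvex optimization. In \emph{European Control Conference}, 2022.

\bibitem[Powell(1969)]{powell1969}
M.~J.~D. Powell. A method for nonlinear constraints in minimization problems. In R.~Fletcher, editor, \emph{Optimization}. Academic Press, 1969.

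\bibitem[Rockafellar(2023)]{rockafellar2023}
R.~T. Rockafellar. Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming. \emph{Math. Program.}, 199, 2023.

\end{thebibliography}

\appendix
\section*{\centering Appendix}
\section{Theoretical Details}

\subsection{Proof of Theorem~\ref{thm:forward}}
\label{app:forward}

Fix $\theta=\theta^\star$ and write $\rho=\rho_r$. By \eqref{eq:origin}, strict complementarity and continuity, there are $R\in(0,1]$ and $m,K>0$ such that the coordinates are valid on $\cB:=\{\|w\|\le R,\ \|b\|\le R\}$ and, on this set,
\[
\|\nabla^2f\|\le K,\qquad f_{vv}\succeq2mI,\qquad \nu_i^\star-f_{b_i}\ge m\quad(i\in\cJ).
\]
In particular $\|\nabla f(x)\|\le K\|x\|$. These constants do not involve $\lambda_r$ or $\rho$. For $\rho\ge\bar\rho:=m+K+K^2/m$, the normal form \eqref{eq:normal} gives, throughout $\cB$,
\begin{equation}
F_{b_i}\le-m\quad(i\in\cJ),\qquad F_{ww}\succeq mI.
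\label{eq:key}
\end{equation}
Indeed, for $d=(d_s,d_v)$,
\[
d^\top F_{ww}d\ge(\rho-K)\|d_s\|^2-2K\|d_s\|\|d_v\|+2m\|d_v\|^2
\ge m\|d\|^2+\tfrac1m\big(K\|d_s\|-m\|d_v\|\big)^2.
\]

\paragraph{Claim (i).}
Let $w_+$ minimize $F(\cdot,0)$ over $\|w\|\le R$, and put $x_+=(w_+,0)$. For $\|t\|\le\delta\le R$, compare $w_+$ with the point $p=(t,0)$. The penalty has zero gradient at $p$, so $\|F_w(p,0)\|\le K\|t\|$. Strong convexity gives
\[
0\ge F(w_+,0)-F(p,0)\ge-K\|t\|\,\|w_+-p\|+\tfrac m2\|w_+-p\|^2,
\]
and therefore
\begin{equation}
\|x_+\|\le(1+2K/m)\|t\|.
\label{eq:rate}
\end{equation}
Choose $\epsilon$ so that the $\epsilon$-ball around $(u^\star,z^\star)$ has its coordinates in the interior of $\cB$. Then choose $\delta$ so small that \eqref{eq:rate} places the pair with coordinates $x_+$ in this ball, and call that pair $(u_{r+1},z_{r+1})$. Since $w_+$ is interior, $F_w(x_+)=0$. For every feasible $x=(w,b)\in\cB$, the two bounds in \eqref{eq:key} now give
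\begin{equation}
F(w,b)\ge F(w,0)+m\|b\|\ge F(x_+)+\tfrac m2\|x-x_+\|^2.
\label{eq:growth}
\end{equation}
So $x_+$ is a local solution.

The constraints are coordinate functions, so LICQ holds and every local solution in the ball is a KKT point. At any such point, $F_w=0$ and the multiplier of $b$ is $-F_b$, which is positive on $\cJ$. Complementarity forces $b=0$, and strong convexity then forces $w=w_+$. This proves uniqueness and strict complementarity. The critical cone is the $w$-space, where $F_{ww}\succ0$, so SOSC holds. It also holds in the variables $(u,z)$, because at a KKT point the Hessian of the Lagrangian transforms by congruence.

\paragraph{Claim (ii).}
The equation $F_s(x_+)=0$ reads
\[
\lambda_{r+1}-\lambda^\star=\rho(s_+-t)=-f_s(x_+),
\]
whose norm is at most $K\|x_+\|$. The map \eqref{eq:chart} is Lipschitz on $\cB$, so both estimates follow from \eqref{eq:rate}.

\paragraph{Claim (iii).}
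We translate claim (i) to the reduced problem, using the same slack substitution and Taylor estimate as \citet{chen2026a}. Write the multiplier of $b$ at $x_+$ as
\begin{equation}
(\bar\eta_{r+1},\mu_{r+1})=\nu^\star-f_b(x_+).
\label{eq:mult}
\end{equation}
Stationarity of \eqref{eq:sub} in $z$ gives $\lambda_{r+1}=(\bar\eta_{r+1},0)$. Thus the inequality components of
$G(u_{r+1})+\lambda_r/\rho=z_{r+1}+\lambda_{r+1}/\rho$
are positive on $\cA$ and negative on $\cI$. Consequently $z(u_{r+1})=z_{r+1}$, and near $(u_{r+1},\theta^\star)$ the function $\psi=\ell+\frac\rho2\|a+\eta_r/\rho\|^2$ is $C^2$. Since $z(\cdot)$ is continuous and $q$ is Lipschitz, applying \eqref{eq:growth} to $(u,z(u))$ gives $\sigma>0$ with
\begin{equation}
\psi(u)\ge\psi(u_{r+1})+\sigma\|u-u_{r+1}\|^2\qquad\text{for $u\in\U$ near $u_{r+1}$.}
\label{eq:psigrowth}
\end{equation}

Locally, $\Xi$ maps $\U$ onto the product of the convex cone $\cK$ with a vector space. Hence $\U$ is Clarke regular there, with $N_\U(u)=\nabla\phi(u)^\top N_\cK(\phi(u))$. Along the manifold $\{\phi=0\}$, this cone varies continuously and spans the normal space, which is partial smoothness as defined by \citet{lewis2002}. By strict complementarity, $-\nabla\psi(u_{r+1})=\nabla\phi(u_{r+1})^\top\mu_{r+1}$ lies in its relative interior. Finally, let $n=\nabla\phi(u)^\top\xi\in N_\U(u)$ and let $u'\in\U$ be nearby. Then $\xi^\top(\phi(u')-\phi(u))\le0$ by convexity of $\cK$, and $\|\xi\|=O(\|n\|)$ by LICQ. Taylor's formula gives
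\begin{equation}
n^\top(u'-u)\le O\big(\|n\|\,\|u'-u\|^2\big),
\label{eq:prox}
\end{equation}
which is prox-regularity. \qed

\subsection{Proof of Theorem~\ref{thm:backward}}
\label{app:backward}

The systems in \eqref{eq:two} have the positive definite Jacobians $f_{vv}$ and $F_{ww}$ in their unknowns $v$ and $w$. Their solutions therefore extend to $C^1$ functions of $\theta$. A dot denotes the derivative at $\theta^\star$.

For the subproblem, $F_{ww}\dot w=-f_{w\theta}$, so $\dot w=O(1)$ by \eqref{eq:key}. The two rows of this equation then give
\[
\dot s=-\rho_r^{-1}(f_{sw}\dot w+f_{s\theta})=O(\rho_r^{-1}),
\qquad
\dot v=-f_{vv}^{-1}(f_{v\theta}+f_{vs}\dot s).
\]
For \eqref{eq:P}, the same formula for $\dot v$ holds at $x=0$ with $\dot s=0$. Applying the chain rule to $u=q(x,\theta)$, we obtain
\[
D_\theta u_{r+1}=S(x_+)+O(\rho_r^{-1}),\qquad D_\theta u^\star=S(0),
\qquad\text{where } S:=q_\theta-q_vf_{vv}^{-1}f_{v\theta}.
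\]
The functions $S$ and $f_b$ are Lipschitz on $\cB$. On $b=0$ they depend only on $(s_\cA,v)=(a(u),Z^\top(u-u^\star))$. Hence $S(x_+)-S(0)$ and $f_b(x_+)$ are both $O(\|u_{r+1}-u^\star\|)$. The first bound proves the sensitivity estimate. The second, with \eqref{eq:mult}, proves the estimate for $\epsilon_{r+1}$. \qed

\begin{remark}[Agreement with the linear systems]
\citet{chen2026a} compute the sensitivities from the linearization of \eqref{eq:kkt}. The derivatives above solve it, and it has no other solution. For $\omega=0$ this is the usual consequence of LICQ and SOSC. For $\omega=1/\rho_r$, a homogeneous solution $(d,d_\eta,d_\mu)$ satisfies $\nabla\phi\,d=0$ and $d_\eta=\rho_r\nabla_ua\,d$, so the first row gives $d^\top\nabla^2(\psi+\mu_{r+1}^\top\phi)d=0$. By \eqref{eq:psigrowth}, this form is at least $2\sigma\|d\|^2$. Thus $d=0$ and $d_\eta=0$, and LICQ gives $d_\mu=0$.
\end{remark}

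\subsection{Local Convergence of the PANDA Inner Solver}
\label{app:panda}

Both earlier proofs obtain the last sentence of Theorem~\ref{thm:forward} by citing the convergence result for \solver{PANDA} \citep[Theorem~3.3]{chen2026panda}. That result assumes bounded level sets, a hypothesis which \citet{chen2026b} add to the statement. To retain the original statement, we argue directly. We combine the descent inequalities of \citet{demarchi2021} with the standard capture argument \citep{bertsekas1999}. Here $\lambda_r$ and $\rho_r$ are fixed, and constants may depend on them.

\paragraph{The iteration.}
Given a point $u^k$ and a stepsize $\gamma_k$, let $\bar u^k\in\Pi_\U(u^k-\gamma_k\nabla\psi(u^k))$, $e_k:=\|\bar u^k-u^k\|$, and
\[
\Phi_k:=\min_{y\in\U}\Big\{\psi(u^k)+\nabla\psi(u^k)^\top(y-u^k)+\frac{\|y-u^k\|^2}{2\gamma_k}\Big\}.
\]
For fixed $\alpha,\beta\in(0,1)$, the accepted iterates satisfy
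\[
\text{(a)}\ \ \psi(\bar u^k)\le\Phi_k-\frac{1-\alpha}{2\gamma_k}e_k^2,
\qquad
\text{(b)}\ \ \Phi_{k+1}\le\Phi_k-\beta\frac{1-\alpha}{2\gamma_k}e_k^2,
\]
and the initial stepsize is taken to satisfy (a). The trial points are $u^{k+1}=(1-\tau)\bar u^k+\tau(u^k+d)$, where the quasi-Newton direction obeys $\|d\|\le D_0e_k$ for a constant $D_0$. The search starts from $\tau=1$ and $\gamma_{k+1}=\gamma_k$, except that the stepsize may first be enlarged if $e_k/\gamma_k$ exceeds a fixed positive threshold. If the trial point fails (a), then $\gamma_{k+1}$ is halved and the search restarts. Otherwise, if it fails (b), then $\tau$ is halved.

\paragraph{Local convergence.}
Write $\hat u=u_{r+1}$ and normalize $\psi(\hat u)=0$. If $u$ is stationary for \eqref{eq:reduced}, then $(u,z(u))$ is a KKT point of \eqref{eq:sub}. By claim (i), there is thus a closed ball $\mathcal V$ around $\hat u$ in which $\hat u$ is the only stationary point, \eqref{eq:psigrowth} holds, and $\nabla\psi$ is $L_\psi$-Lipschitz. By \eqref{eq:prox} near $\hat u$ and the Cauchy--Schwarz inequality away from it, some $\kappa\ge0$ satisfies
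\[
-\nabla\psi(\hat u)^\top(y-\hat u)\le\kappa\|y-\hat u\|^2\qquad\text{for all }y\in\U.
\]
Fix $\gamma_0$ with $4\kappa\gamma_0\le1$. For convex $\U$ we can take $\kappa=0$, so this is no restriction. In general some such bound is implicit in the word ``local'', since a long step can jump to another component of $\U$. We show that if $\Delta:=\|u^0-\hat u\|$ is small, then every search terminates and $u^k\to\hat u$.

Let $u\in\mathcal V$, $\gamma\le\gamma_0$ and $\bar u\in\Pi_\U(u-\gamma\nabla\psi(u))$. Comparing $\bar u$ with $\hat u$ in the projection gives
$\|\bar u-\hat u\|^2\le2(u-\hat u-\gamma\nabla\psi(u))^\top(\bar u-\hat u)$, and hence
\begin{equation}
\|\bar u-\hat u\|\le4(1+\gamma_0L_\psi)\|u-\hat u\|.
\label{eq:calm}
\end{equation}
In particular, $\hat u$ is a fixed point of the projected gradient step. Taking $y=\hat u$ in the definition of $\Phi_0$ gives $\Phi_0\le O(\Delta^2)$.

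Put $\underline\gamma:=\min\{\gamma_0,\alpha/(2L_\psi)\}$. Suppose that $u^k,\bar u^k\in\mathcal V$, $\underline\gamma\le\gamma_k\le\gamma_0$ and $\Phi_k\le\Phi_0$, as is the case for $k=0$. If $e_k=0$, then $u^k$ is stationary and the method stops at $\hat u$. Otherwise, (a) and \eqref{eq:psigrowth} give
\[
\sigma\|\bar u^k-\hat u\|^2+\frac{1-\alpha}{2\gamma_0}e_k^2\le\Phi_k\le O(\Delta^2),
\]
with a constant independent of $k$. For small $\Delta$, the stepsize is therefore not enlarged, and by \eqref{eq:calm} all trial points and their projected steps lie in $\mathcal V$. Test (a) passes once $\gamma_{k+1}\le\alpha/L_\psi$, so the stepsize is halved finitely often and stays at least $\underline\gamma$. As $\tau\to0$, the choice $y=\bar u^k$ gives $\limsup\Phi_{k+1}\le\psi(\bar u^k)$. By (a) and $\beta<1$, test (b) eventually passes. This completes the induction.

Since $\Phi_k\ge0$, summing (b) gives $e_k\to0$. Passing to the limit in
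$(u^k-\bar u^k)/\gamma_k-\nabla\psi(u^k)\in N_\U(\bar u^k)$
shows that every cluster point of $(u^k)$ is a stationary point in $\mathcal V$. Hence $u^k\to\hat u$. \qed

\end{document}
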